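\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GW}{\mathsf{GW}}
\newcommand{\PGW}{\mathsf{GW}^{\eps}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\sfm}{\mathsf{m}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Contamination and Sampling Errors Need Not Decouple\\ in Robust Gromov-Wasserstein Estimation}
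\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the quadratic Gromov-Wasserstein (GW) distance is estimated from $n$ samples per measure, of which an $\eps$ fraction is corrupted. Gong, Nietert, and Goldfeld showed that, for every distribution family, the minimax risk is at least of the order of the population-limit risk plus the risk with clean samples. We show that this additive bound can be polynomially loose. For $d\ge6$ and $4<s<d-1$, we construct a family of compactly supported measures on $\R^d$, built from Lipschitz graphs over an $s$-dimensional Cantor set, on which the GW distance has a closed form and the minimax risk has exact order
\[
\eps^{\frac12+\frac1s}+n^{-\frac2s}+(\eps/n)^{\frac1s}.
\]
The first two terms are the population-limit and clean risks. The third dominates whenever $n^{-1}\ll\eps\ll n^{-2/s}$, and it persists, up to a logarithmic factor, under i.i.d.\ Huber contamination. For small $\eps$ and large $n$, the partial GW estimator loses a factor of exact order $(\eps+1/n)^{-1/s}$ on this family. For a suitable subfamily and contamination level, the risk is as large as the additive bound raised to the power $2/\sqrt s$.
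\end{abstract}

\section{Introduction}

Datasets that live in different spaces can be compared through their internal distances. The quadratic Gromov-Wasserstein (GW) distance \cite{memoli} does this for Euclidean probability measures $\mu,\nu$ by solving
\begin{equation}\label{eq:gw}
\GW(\mu,\nu)^2:=\inf_{\pi\in\Pi(\mu,\nu)}\iint\big(\|x-x'\|^2-\|y-y'\|^2\big)^2\dd\pi(x,y)\dd\pi(x',y'),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings. A few outliers can change this value arbitrarily. The partial GW distance $\PGW$ guards against them by taking the infimum over nonnegative measures $\pi$ of mass $1-\eps$ whose marginals are dominated by $\mu$ and $\nu$.

Gong, Nietert, and Goldfeld \cite{gng} studied the minimax risk $R_n(\cG,\eps)$ of estimating $\GW(\mu,\nu)$, for $\mu,\nu$ in a family $\cG$, from $\eps$-corrupted samples of size $n$. Their Theorem~2 states that, for every family and $\eps\le0.49$,
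\begin{equation}\label{eq:additive}
R_n(\cG,\eps)\gtrsim R_\infty(\cG,\eps/4)+R_n(\cG,0),
\end{equation}
where $R_\infty$ is the risk when the corrupted distributions are observed exactly. For moment and sub-Gaussian families, they showed that partial GW attains the right side with $R_n(\cG,0)$ replaced by the empirical convergence rate. They traced the remaining gap to the use of the plug-in estimator in the clean problem. This suggests a general principle: take an optimal estimator for clean data, and robustify it at the price of the population-limit risk. We show that the principle is false, and determine what replaces it on a nonparametric family in fixed dimension.

\subsection{Contributions}

Our example is a family $\cL$ of measures on $\R^d$. Each consists of a Lipschitz graph over an $s$-dimensional Cantor set, with $4<s<d-1$, together with $d+1$ fixed atoms. We prove that the optimal GW alignment of any two members matches the graphs vertically. This gives a closed form for the distance on an infinite-dimensional family, and allows us to find the minimax risk with no logarithmic gap:
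\[
R_n(\cL,\eps)\asymp\big(\eps+\tfrac1n\big)^{\frac1s}\big(\sqrt\eps+n^{-\frac1s}\big).
\]
For $\eps\le n^{-2/s}$, this says that $m=\lfloor\eps n\rfloor$ outliers \emph{multiply} the clean risk by $(1+m)^{1/s}$. The reason is that clean data reveal the distance through rare near-collisions between the two samples, and an adversary can spend its whole budget on these. For small $\eps$ and large $n$, the second factor is the risk of partial GW. The advantage of the best estimator over partial GW thus drops from $n^{1/s}$ with clean data to $\eps^{-1/s}$ once $\eps\ge1/n$.

We then show that the effect does not require an adversary who sees the data, and that on subfamilies of $\cL$ the risk can exceed any prescribed positive power of the additive bound if $s$ is large. None of this contradicts the theorems of \cite{gng}, whose upper bounds are stated for larger families. For bounded moment families we give a positive result, which removes the dependence on the larger dimension from their sampling term.

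\subsection{Related Work}

Partial GW alignment was considered in \cite{chapel}, and \eqref{eq:additive} has its origin in robust Wasserstein estimation \cite{ncg}. Additive rates are the usual outcome in robust estimation of parameters and densities \cite{cgr}. For clean data, the empirical GW rate was found in \cite{zgms}. On the family of all distributions on a ball, it is minimax up to logarithms, both for $\GW^2$ \cite{kw25} and for $\GW$ \cite{kw26}. A polynomial failure of \eqref{eq:additive} must therefore be sought on structured families.

The closest precedents are in testing. Contamination is known to raise the sample complexity of testing the mean \cite{narayanan,chlln} and the covariance \cite{dk} of a high-dimensional Gaussian, and mixed terms appear in tolerant testing of discrete distributions \cite{cjkl}. Those results concern a growing dimension or alphabet. We obtain constant-factor rates for a transport distance on a single family in fixed dimension.

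Several of our tools are borrowed. Collision arguments come from closeness testing \cite{batu}, estimation from nearby design points from variance estimation \cite{sgwh}, and Poissonized moment matching from \cite{vv,wy}. Transport on ultrametric spaces has a well-known multiscale structure \cite{kloeckner}. Here the cost is Euclidean, and the ultrametric serves only to certify optimality. Closed forms for \eqref{eq:gw} are scarce; one is known for Gaussians with proportional spectra \cite{dds}.

\medskip
\noindent\textbf{Notation.} We write $\|\mu-\nu\|_{\mathsf{TV}}=\sup_A|\mu(A)-\nu(A)|$, $\lambda(f)=\int f\dd\lambda$, and $f_\sharp\lambda$ for a pushforward. The $2$-Wasserstein distance is $\mathsf W_2$, and $\|\cdot\|_2$ is the $L^2(\lambda)$ norm for the measure $\lambda$ defined below. Throughout, $m=\lfloor\eps n\rfloor$ and $\beps=\eps+1/n$. Constants in $\lesssim$ and $\asymp$ may depend on the family under study, but never on $n$, $\eps$, or the members of the family.

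\section{Limits of Robust GW Estimation}\label{sec:results}

We first describe the family and its geometry, and then state the risk bounds. The proofs are in Section~\ref{sec:proofs}.

\subsection{Metric Structure}

Fix $d\ge6$ and $s\in(4,d-1)$, and set $r=2^{-(d-1)/s}<1/2$. Let
\[
\cC=\Big\{(1-r)\sum_{k\ge0}r^k\omega_k:\ \omega_k\in\{0,1\}^{d-1}\Big\}\subset[0,1]^{d-1},
\]
and let $\lambda$ be the law on $\cC$ under which the digits $\omega_k$ are independent and uniform. Fixing the first $k$ digits defines a \emph{cell of size} $h=r^k$. There are $h^{-s}$ such cells, each of mass $h^s$. For $x\neq x'$, let $\sfd(x,x')$ be the size of the smallest cell containing both points. This is an ultrametric, and $(1-2r)\,\sfd(x,x')\le\|x-x'\|\le\sqrt d\,\sfd(x,x')$. For a small constant $\eta>0$, put
\[
\cF=\big\{f:\cC\to[-\eta,\eta]\ :\ |f(x)-f(x')|\le\eta\,\sfd(x,x')\ \ \forall x,x'\big\}.
\]

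To rule out symmetries, we add affinely independent \emph{anchors} $a_0,\dots,a_d\in\R^d$. We choose them so that the pairwise distances among $0,a_0,\dots,a_d$ exceed $3\sqrt d$ and differ from one another by more than $3\sqrt d$. A large dilate of a generic configuration will do. With $w=1/(d+2)$, define
\[
\mu_f=w\,(\mathrm{Id},f)_\sharp\lambda+w\sum_{j=0}^d\delta_{a_j},\qquad \cL=\{\mu_f:f\in\cF\}.
\]
Let $b_j$ be the last coordinate of $a_j$.

\begin{proposition}[Closed form]\label{prop:closed}
If $\eta$ is small enough, then for all $f,g\in\cF$ the unique optimal coupling for $\GW(\mu_f,\mu_g)$ fixes the anchors and matches $(x,f(x))$ with $(x,g(x))$. Writing $u=f-g$ and $v=f+g$,
\begin{equation}\label{eq:closed}
\frac{\GW(\mu_f,\mu_g)^2}{w^2}=\iint\big(u(x)-u(x')\big)^2\big(v(x)-v(x')\big)^2\dd\lambda(x)\dd\lambda(x')+2\sum_{j=0}^d\lambda\big(u^2(v-2b_j)^2\big).
\end{equation}
In particular, $\GW(\mu_f,\mu_g)\asymp\|f-g\|_2$.
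\end{proposition}

We fix such an $\eta\le1/8$ from now on. The key to the proof is that $\cC$ has gaps at every scale. Because of them, the gain from rematching points is quadratic in the displacement, with a coefficient of order $\eta$, and cannot pay for the distortion it causes.

\subsection{Estimation Setting and Main Results}

We use the model of \cite{gng}. In the \emph{population limit}, an estimator $\sfT$ sees measures $\tilde\mu,\tilde\nu$ within TV distance $\eps$ of $\mu,\nu\in\cG$. The minimax worst-case value of $|\sfT-\GW(\mu,\nu)|$ is $R_\infty(\cG,\eps)$.

In the \emph{finite-sample setting}, independent samples of size $n$ are drawn from $\mu$ and $\nu$, with empirical measures $\hat\mu_n,\hat\nu_n$. An adversary inspects both and replaces at most $m$ points of each, producing $\tilde\mu_n,\tilde\nu_n$. The supremum of $\E|\sfT(\tilde\mu_n,\tilde\nu_n)-\GW(\mu,\nu)|$ over $\mu,\nu\in\cG$ and all adversaries is $R_n(\sfT,\cG,\eps)$. Its infimum over $\sfT$ is $R_n(\cG,\eps)$.

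\begin{theorem}\label{thm:main}
For $n\ge2$ and $\eps\in[0,1/2]$, we have $R_\infty(\cL,\eps)\asymp\eps^{\frac12+\frac1s}$ and
\[
R_n(\cL,\eps)\asymp\varphi_n(\eps):=\beps^{\frac1s}\big(\sqrt\eps+n^{-\frac1s}\big)\asymp\eps^{\frac12+\frac1s}+n^{-\frac2s}+(\eps/n)^{\frac1s}.
\]
\end{theorem}

The two sides of \eqref{eq:additive} therefore differ in order whenever $n^{-1}\ll\eps\ll n^{-2/s}$. At $\eps=n^{-4/(s+2)}$, both terms of the additive bound have order $n^{-2/s}$, while the risk has order $(n^{-2/s})^{\frac12+\frac2{s+2}}$. Replacing $R_\infty$ by the larger quantity $\sqrt\eps$, which bounds the population-limit risk of any family on a fixed ball, does not repair the formula: take $\eps=n^{-4/s}$.

For the lower bound, the adversary erases the points of one sample that share a small cell with a point of the other. The estimator averages over these same collisions. It uses small cells where the two graphs are close, and larger cells where they are far apart.

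We next compare with partial GW.

\begin{theorem}\label{thm:pgw}
For $\eps\in[0,w/8]$ and all $n$ larger than a constant,
\[
R_n(\PGW,\cL,\eps)\asymp\sqrt\eps+n^{-\frac1s}\asymp\beps^{-\frac1s}R_n(\cL,\eps).
\]
\end{theorem}

\noindent\textbf{Huber contamination.} Let $R_n^{\mathsf H}(\cG,\eps)$ be the minimax risk when the two samples are i.i.d.\ from $(1-\eps)\mu+\eps\mu'$ and $(1-\eps)\nu+\eps\nu'$, for arbitrary fixed probability measures $\mu',\nu'$. The adversary can no longer locate the collisions, but it can imitate them.

\begin{theorem}\label{thm:huber}
For all $n$ larger than a constant and $\eps\in[1/n,1/2]$,
\[
R_n^{\mathsf H}(\cL,\eps)\gtrsim\Big(\frac{\eps}{n\log^4n}\Big)^{\frac1s}.
\]
This holds even if $\mu'$ and $\nu'$ must be absolutely continuous with respect to $\mu$ and $\nu$.
\end{theorem}

\noindent\textbf{Size of the gap.} A clean estimator can always be robustified by taking a median over blocks of size about $1/\beps$ \cite{ny}. The next result shows that, in general, a fast clean rate is worth no more than this.

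\begin{theorem}\label{thm:sub}
Fix $\gamma\in[2/s,1/2]$, and let $n\ge2$ and $\eps\in[0,1/2]$. Every $\cG\subseteq\cL$ with $R_n(\cG,0)\lesssim n^{-\gamma}$ for all $n$ satisfies
\[
R_n(\cG,\eps)\lesssim\min\{\beps^{\,\gamma},\varphi_n(\eps)\}.
\]
There is a family $\cL_\gamma\subseteq\cL$, not depending on $n$ or $\eps$, for which $R_n(\cL_\gamma,\eps)\asymp\min\{\beps^{\,\gamma},\varphi_n(\eps)\}$. In particular, $R_n(\cL_\gamma,0)\asymp n^{-\gamma}$.
\end{theorem}

Unlike $\cL$, these subfamilies are designed for the purpose: a small part of each measure encodes an approximation to the rest.

\begin{corollary}\label{cor:power}
For $\gamma=s^{-1/2}$ and $\eps=n^{-2\gamma}\le1/2$,
\[
R_n(\cL_\gamma,\eps)\asymp\big(R_\infty(\cL_\gamma,\eps)+R_n(\cL_\gamma,0)\big)^{2/\sqrt s}.
\]
\end{corollary}

Since $s$ can be arbitrarily large, no fixed positive power of the additive bound controls the risk of all compactly supported families, even up to family-dependent constants.

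\begin{remark}[Optimal transport]\label{rem:ot}
For small $\eta$ we also have $\mathsf W_2(\mu_f,\mu_g)^2=w\|f-g\|_2^2$, as shown after the proof of Proposition~\ref{prop:closed}. Theorems~\ref{thm:main}, \ref{thm:huber}, and \ref{thm:sub} then hold for estimating $\mathsf W_2$, with the same proofs.
\end{remark}

\subsection{The Asymmetric Case}

Now let $\mu\in\cG_1$ and $\nu\in\cG_2$, possibly in different dimensions, and define the risks accordingly. Theorem~3 of \cite{gng} bounds the sampling error of partial GW by a term that depends on the larger dimension, and its authors raise the possibility of refining it. For moment families this can be done. Let $\cG_k(\sigma)=\{\mu:\E_\mu\|X\|^k\le\sigma^k\}$ and
\[
\tau_n(\cG_1,\cG_2)=\sup_{\mu\in\cG_1,\,\nu\in\cG_2}\E\big|\GW(\hat\mu_n,\hat\nu_n)-\GW(\mu,\nu)\big|.
\]

\begin{proposition}\label{prop:asym}
If $\cG_i\subseteq\cG_{k_i}(\sigma_i)$ with $k_i\ge4$ and $\eps\in[0,0.33]$, then, with a universal constant,
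\[
R_n(\PGW,\cG_1,\cG_2,\eps)\lesssim\sigma_1^2\eps^{\frac12-\frac2{k_1}}+\sigma_2^2\eps^{\frac12-\frac2{k_2}}+\tau_n(\cG_1,\cG_2).
\]
\end{proposition}

For measures on fixed balls, the last term decays at a rate set by the smaller dimension \cite{zgms}. Thus the guarantee of partial GW can be sharpened to the two-sample plug-in error. Theorem~\ref{thm:main} shows that no estimator can, in general, replace this error by the clean minimax risk.

\section{Proofs}\label{sec:proofs}

Let $\mu_0$ be the member of $\cL$ with $f=0$, and let $K$ be its support. It has $d+2$ \emph{blocks}: the set $\cC\times\{0\}$, which we identify with $\cC$, and the anchors. Extend $\sfd$ to $K$ by giving distance $1$ to points in different blocks. It remains an ultrametric comparable to the Euclidean distance, and $\Lip$ refers to it. Define $T_f(x,0)=(x,f(x))$ and $T_f(a_j)=a_j$, so that $\mu_f=(T_f)_\sharp\mu_0$. For a measure $\pi$ on $K\times K$, write $J(\pi)$ for the double integral in \eqref{eq:gw}.

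\begin{lemma}[Cancellation]\label{lem:cancel}
For $\pi\in\Pi(\mu_0,\mu_0)$ and Lipschitz $\phi,\psi:K\to\R$,
\[
\Big|\int\phi(z)\big(\psi(z)-\psi(z')\big)\dd\pi(z,z')\Big|\le4\,\Lip(\phi)\,\Lip(\psi)\int\sfd^2\dd\pi .
\]
\end{lemma}

\begin{proof}
Assume both Lipschitz constants equal $1$. Let $\cQ_0=\{K\}$. For $k\ge1$, let $\cQ_k$ be the partition of $K$ into anchors and cells of size $r^k$. Choose a point $z_Q$ in each part $Q$, and let $\phi_k$ equal $\phi(z_Q)$ on $Q\in\cQ_k$. Then $\phi=\phi_0+\sum_{k\ge1}(\phi_k-\phi_{k-1})$ uniformly. The $k$th increment is constant on each part of $\cQ_k$ and bounded by $r^{k-1}$. The constant $\phi_0$ contributes nothing, since the marginals of $\pi$ agree. For the same reason, for $Q\in\cQ_k$,
\[
\int\mathbf 1_Q(z)\big(\psi(z)-\psi(z')\big)\dd\pi=\int\big(\mathbf 1_Q(z')-\mathbf 1_Q(z)\big)\big(\psi(z')-\psi(z_Q)\big)\dd\pi .
\]
The last integrand vanishes unless exactly one of $z,z'$ lies in $Q$. In that case $\sfd(z,z')\ge r^{k-1}$, and the ultrametric inequality gives $\sfd(z',z_Q)\le\sfd(z,z')$. For each $k$ and each pair $(z,z')$, this happens for at most two parts. The total is therefore at most
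\[
2\int\sfd(z,z')\sum_{k\ge1:\ r^{k-1}\le\sfd(z,z')}r^{k-1}\dd\pi\le\frac2{1-r}\int\sfd^2\dd\pi.\qedhere
\]
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\pi$ be a nonnegative measure on $K\times K$ of mass at most $1$, whose first marginal gives every block mass at least $w/2$. Then $J(\pi)\gtrsim\int\sfd^2\dd\pi$.
\end{lemma}

\begin{proof}
We may assume $J(\pi)<w^4/4$. For each block $B$, choose a block $B'$ with $\pi(B\times B')\ge w^2/2$. Suppose that $B_1\ne B_2$ and $\{B_1',B_2'\}\neq\{B_1,B_2\}$. By the choice of anchors, the integrand of $J$ is then at least $1$ on $(B_1\times B_1')\times(B_2\times B_2')$, contradicting the assumption. As there are at least three blocks, it follows that $B'=B$ for all $B$. Hence $\pi$ has mass at least $w^2/2$ at each $(a_j,a_j)$, and
\[
J(\pi)\gtrsim\sum_{j=0}^d\int\big(\|z-a_j\|^2-\|z'-a_j\|^2\big)^2\dd\pi\gtrsim\sum_{j=1}^d\int\langle z-z',a_j-a_0\rangle^2\dd\pi .
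\]
The second step subtracts the expression with $j=0$ from each of the others. The vectors $a_j-a_0$ span $\R^d$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
In this proof, constants do not depend on $\eta\le1$. Every coupling of $\mu_f,\mu_g$ is the image under $T_f\times T_g$ of some $\pi\in\Pi(\mu_0,\mu_0)$. For $F,G:K\times K\to\R$, define
\[
\mathcal B(F,G)=\iint F(z_1,z_2)\big(G(z_1,z_2)-G(z_1',z_2')\big)\dd\pi(z_1,z_1')\dd\pi(z_2,z_2').
\]
Add and subtract $G(z_1',z_2)$. Applying Lemma~\ref{lem:cancel} once with $(z_2,z_2')$ fixed and once with $(z_1,z_1')$ fixed gives
\[
|\mathcal B(F,G)|\le8\,\Lip(F)\,\Lip(G)\int\sfd^2\dd\pi,
\]
where the Lipschitz constants are taken in each variable separately.

Let $\Gamma_f(z_1,z_2)=\|T_fz_1-T_fz_2\|^2$. Expanding the square, the cost of $\pi$ exceeds that of the diagonal coupling by $2\mathcal B(\Gamma_f,\Gamma_g)$. Likewise, $2\mathcal B(\Gamma_0,\Gamma_0)=J(\pi)$. The map $T_f-\mathrm{Id}$ is bounded by $\eta$ and is $\eta$-Lipschitz, so $\Lip(\Gamma_f-\Gamma_0)\lesssim\eta$, while $\Lip(\Gamma_0)\lesssim1$. Bilinearity and Lemma~\ref{lem:rigid} yield
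\[
2\mathcal B(\Gamma_f,\Gamma_g)\ge J(\pi)-C\eta\int\sfd^2\dd\pi\ge(c-C\eta)\int\sfd^2\dd\pi .
\]
For small $\eta$, the diagonal coupling is thus the unique optimizer. Its cost is \eqref{eq:closed}, because the horizontal distances cancel. Formula \eqref{eq:closed} is $O(\|u\|_2^2)$. By affine independence some $b_j$ is nonzero, and $|v-2b_j|\ge|b_j|$ once $\eta\le|b_j|/2$. This gives the reverse bound.
\end{proof}

For Remark~\ref{rem:ot}, the excess quadratic transport cost of $\pi$ is $2\int\langle T_fz,T_gz-T_gz'\rangle\dd\pi$. By Lemma~\ref{lem:cancel}, applied to each coordinate, this is at least $\int\|z-z'\|^2\dd\pi-C\eta\int\sfd^2\dd\pi$, which is nonnegative for small $\eta$.

\begin{lemma}\label{lem:interp}
If $u$ is a difference of two members of $\cF$, then $\|u\|_\infty^s\lesssim\lambda(u\neq0)$ and $\|u\|_\infty^{2+s}\lesssim\|u\|_2^2$.
\end{lemma}

\begin{proof}
Let $A=\|u\|_\infty\in(0,2\eta]$. Take the largest cell of size at most $A/(4\eta)$ that contains a given maximizer of $|u|$. On this cell $|u|\ge A/2$, and its mass is $\gtrsim A^s$.
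\end{proof}

Below, estimators may use the order of the observations. This does not change the minimax risk. Indeed, an independent random reordering keeps the clean samples i.i.d., and averaging over reorderings gives a function of $\tilde\mu_n,\tilde\nu_n$ with no larger risk. We put
\[
h_*=(\beps/n)^{1/s},
\]
so that $\varphi_n(\eps)\le\beps^{\frac12+\frac1s}+h_*$. We also fix the cell $Q_0$ of size $r$ containing the origin, and let $\cF^\circ$ be the set of $f$ that vanish on $Q_0$ and satisfy $2f\in\cF$.

\begin{proof}[Proof of Theorem~\ref{thm:main}: population limit and lower bounds]
We have $\|\mu_f-\mu_{f'}\|_{\mathsf{TV}}=w\lambda(f\ne f')$. If this is at most $2\eps$, then Lemma~\ref{lem:interp} gives $\|f-f'\|_2\lesssim\eps^{\frac12+\frac1s}$. So it suffices to output the distance between any two members of $\cL$ consistent with the observations. Conversely, let $f=\frac\eta4h\mathbf 1_Q$ for a cell $Q$ of size $h$ with $h^s\le\eps$ and $h^s\asymp\eps$. The pairs $(\mu_0,\mu_0)$ and $(\mu_f,\mu_0)$ can produce the same observation, and their distances differ by order $h^{1+s/2}$. This proves the claim about $R_\infty$.

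For the finite-sample lower bounds, draw $Z_1,\dots,Z_n,Z_1',\dots,Z_n'$ i.i.d.\ from $\mu_0$, and generate the clean samples as $T_fZ_i$ and $T_gZ_i'$. To \emph{erase} a point means to replace it by $a_0$. In each of two constructions, we mark a set of points, depending only on the $Z$'s, whose expected size is at most $(m+1)/4$. The adversary can identify the marked points from the clean samples. It erases them if there are at most $m$, and otherwise does nothing. By Markov's inequality, the event $\mathcal E$ that it erases them has probability at least $1/2$.

\emph{A bump.} Let $h\le r$ be the largest size with $h^s\le\beps/8$, and let $Q\not\subseteq Q_0$ be a cell of that size. Put $f=\frac\eta4h\mathbf 1_Q\in\cF^\circ$, and mark the points with $Z_i\in Q$. Their expected number is at most $n\beps/8\le(m+1)/4$. On $\mathcal E$, the pairs of functions $(0,0)$ and $(f,0)$ give the same data. Hence $R_n(\cL,\eps)\gtrsim\|f\|_2\asymp\beps^{\frac12+\frac1s}$.

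\emph{Random signs.} Let $h\le r$ be the largest size with $h^{-s}\ge4n^2/(m+1)$, so that $h\asymp h_*$. Given signs $\xi=(\xi_Q)$ indexed by the cells of size $h$, let $f_\xi\in\cF^\circ$ equal $\frac\eta4h\xi_Q$ on each $Q\not\subseteq Q_0$ and vanish on $Q_0$. Mark each $Z_j'$ that shares a cell of size $h$ with some $Z_i$. The expected number of marked points is at most $n^2h^s\le(m+1)/4$.

Draw uniform sign vectors $\xi,\xi'$, independent of each other and of the $Z$'s. Let $\xi''$ agree with $\xi$ on the cells that contain some $Z_i$, and with $\xi'$ elsewhere. Conditionally on the $Z$'s, the vector $\xi''$ is uniform, so it is independent of them. Thus both $(f_{\xi''},f_{\xi''})$ and $(f_\xi,f_{\xi'})$ are draws from priors on $\cF\times\cF$, independent of the $Z$'s. On $\mathcal E$ they give the same corrupted data, and the first pair has distance zero. Adding the two Bayes risks gives
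\[
2R_n(\cL,\eps)\ge\E\big[\mathbf 1_{\mathcal E}\,\GW(\mu_{f_\xi},\mu_{f_{\xi'}})\big]\gtrsim\E\|f_\xi-f_{\xi'}\|_2\gtrsim h_* .
\]
The last step holds because the norm is at most $h$ and has second moment of order $h^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: finite-sample upper bound]
Let the clean measures be $\mu_f,\mu_g$. Write $u=f-g$, $v=f+g$, $D=\|u\|_2$, and $\delta=\varphi_n(\eps)$. Since $s>4$, we have $h_*+\eps+n^{-1/2}\lesssim\delta$. It suffices to construct $\hat S$ with
\begin{equation}\label{eq:goal}
\E\big|\hat S-G^2\big|\lesssim\delta(D+\delta),\qquad G:=\GW(\mu_f,\mu_g)\asymp D.
\end{equation}
Indeed, the error of $\max\{\hat S,0\}^{1/2}$ is at most both $|\hat S-G^2|/G$ and $|\hat S-G^2|^{1/2}$. Use the first bound if $D\ge\delta$ and the second otherwise.

\medskip\noindent\emph{Step 1: filtering.} In each sample, discard all observations outside $\cC\times[-\eta,\eta]$. Then, as long as two remaining observations $(x,y),(x',y')$ satisfy $|y-y'|>\eta\,\sfd(x,x')$, discard both. Each such pair contains a corrupted point. The filtered sample therefore differs in at most $2m$ positions from the clean sample with its anchors discarded.

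Let $H\le2\eta$ be the largest vertical distance, over both samples, between a retained observation and its true graph. Let $\bar h$ be the smallest size with $nw\bar h^s\ge32(m+\log n)$. By a Chernoff bound and a union bound over at most $n$ cells, with probability at least $1-1/n$ every cell of size $\bar h$ contains more than $2m$ clean points of each sample. Each such cell then retains an uncorrupted point of each sample, which forces $H\le2\eta\bar h$. If no such $\bar h$ exists, then $\eps+\frac{\log n}n\gtrsim1$. In either case,
\begin{equation}\label{eq:H}
\eps\,\E H^2\lesssim\eps\Big(\eps+\frac{\log n}n\Big)^{\frac2s}+\frac1n\lesssim\eps^{1+\frac2s}+\frac1n\lesssim\delta^2 .
\end{equation}
For the middle inequality, consider separately whether or not $\eps\ge(\log n)/n$.

\medskip\noindent\emph{Step 2: a collision statistic.} Fix a polynomial $q$, and let $\Psi(y,y')=(y-y')^2q(y,y')$ on $[-\eta,\eta]^2$. We estimate $\theta=\lambda(\Psi(f,g))$, which is $O(D^2)$.

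Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and zero outside $[-2,2]$. Put $t_\ell=2^\ell h_*$ and, for $\ell\ge1$,
\[
\Psi_\ell(y,y')=\Psi(y,y')\Big[\chi\Big(\frac{y-y'}{t_\ell}\Big)-\chi\Big(\frac{y-y'}{t_{\ell-1}}\Big)\Big].
\]
This function is supported on $t_\ell/2\le|y-y'|\le2t_\ell$, is $O(t_\ell^2)$, and has Hessian $O(1)$. Only levels with $t_\ell\le4\eta$ are nonzero, and we restrict to these. Moreover, $|\Psi-\sum_\ell\Psi_\ell|\lesssim h_*^2$.

Since $s>4$, we can fix $\beta\in(2/s,1/2)$. Let $h_\ell$ be the largest size not exceeding $\min\{2^{\beta\ell}h_*,n^{-1/s}\}$, and let $N_\ell=h_\ell^{-s}$. Then $h_\ell\le t_\ell$ and
\begin{equation}\label{eq:N}
1\le N_\ell/n\lesssim2^{-\beta s\ell}/\beps+1 .
\end{equation}
A clean sample hits a given cell of size $h_\ell$ with probability $p_\ell=1-(1-w/N_\ell)^n\asymp n/N_\ell$. For each such cell that is hit by both filtered samples, evaluate $\Psi_\ell$ at the heights of the lowest-indexed point of each sample in that cell. Let $\hat\theta_\ell$ be the sum of these values divided by $N_\ell p_\ell^2\asymp n^2/N_\ell$. Let $\theta_\ell^\circ$ be the same statistic for the clean samples. Our estimate is $\hat\theta=\sum_\ell\hat\theta_\ell$.

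Call a cell $Q$ of size $h_\ell$ \emph{active} if $\Psi_\ell$ is not identically zero on the rectangle
\[
[\min\nolimits_Qf,\max\nolimits_Qf]\times[\min\nolimits_Qg,\max\nolimits_Qg].
\]
On an active cell, $|u|\ge t_\ell/2-2\eta h_\ell\ge t_\ell/4$. The total $\lambda$-mass $\alpha_\ell$ of the active cells therefore satisfies both $\alpha_\ell\le4D/t_\ell$ and $\alpha_\ell\le16D^2/t_\ell^2$.

\emph{Bias.} The mean of $\theta_\ell^\circ$ is the average over cells $Q$ of $\E\Psi_\ell(f(X),g(X'))$, where $X,X'$ are independent draws from $\lambda$ conditioned on $Q$. The vectors $(f(X),g(X'))$ and $(f(X),g(X))$ have the same mean and lie in the above rectangle, whose diameter is $O(h_\ell)$. Taylor expansion about this mean gives
\[
\big|\E\theta_\ell^\circ-\lambda(\Psi_\ell(f,g))\big|\lesssim\alpha_\ell h_\ell^2\lesssim2^{(2\beta-1)\ell}h_*D .
\]
These bounds sum to $O(h_*D)$.

\emph{Variance.} Resampling one clean point changes the unnormalized sum by $O(t_\ell^2)$. It does so only if the old or the new point lies in an active cell hit by the other sample, which has probability at most $2\alpha_\ell p_\ell$. By the Efron--Stein inequality, \eqref{eq:N}, and $n\beps\ge1$,
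\[
\operatorname{Var}(\theta_\ell^\circ)\lesssim\frac{n\,t_\ell^4\,\alpha_\ell\,p_\ell}{N_\ell^2p_\ell^4}\lesssim t_\ell^2D^2\frac{N_\ell}{n^2}\lesssim D^2\Big(2^{(2-\beta s)\ell}h_*^2+\frac{t_\ell^2}n\Big).
\]
The standard deviations sum to $O(D(h_*+n^{-1/2}))$.

\emph{Contamination.} The filtered and clean data give different terms in at most $8m$ cells. By \eqref{eq:N},
\[
|\hat\theta_\ell-\theta_\ell^\circ|\lesssim m\,t_\ell^2\frac{N_\ell}{n^2}\lesssim2^{(2-\beta s)\ell}h_*^2+\eps t_\ell^2 .
\]
Let $A=\|u\|_\infty$. Every pair of heights used in either statistic satisfies $|y-y'|\le A+2H+\eta t_\ell$. Hence both statistics vanish when $t_\ell>4(A+2H)$, and
\[
\sum_\ell|\hat\theta_\ell-\theta_\ell^\circ|\lesssim h_*^2+\eps H^2+\eps A^2 .
\]
If $A\le\eps^{1/s}$, then $\eps A^2\le\delta^2$. Otherwise, Lemma~\ref{lem:interp} gives
\[
\eps A^2=\eps A^{1-\frac s2}A^{1+\frac s2}\lesssim\eps^{\frac12+\frac1s}D\le\delta D.
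\]
Together with \eqref{eq:H}, the three estimates show that
\begin{equation}\label{eq:theta}
\E|\hat\theta-\theta|\lesssim\delta(D+\delta).
\end{equation}

\medskip\noindent\emph{Step 3: assembling the estimate.} For $j=1,2,3$, estimate $\lambda(f^j)$ by the sum of $y^j$ over the first filtered sample, divided by $wn$. Do the same for $\lambda(g^j)$. These estimates are bounded, and their root mean square errors are $O(n^{-1/2}+\eps)=O(\delta)$.

Put $\Delta_j=\lambda(f^j-g^j)=O(D)$. We have $uv=f^2-g^2$, $v^2=2f^2+2g^2-u^2$, and $3uv^2=4(f^3-g^3)-u^3$. With these identities, the double integral in \eqref{eq:closed} expands to
\[
2\lambda(u^2v^2)-4\lambda(u^2v)\lambda(v)+2\lambda(u^2)\big[2\lambda(f^2+g^2)-\lambda(u^2)\big]+\tfrac43\lambda(u^3)\Delta_1-\tfrac{16}3\Delta_1\Delta_3+4\Delta_2^2 .
\]
The anchor terms of \eqref{eq:closed} have the form treated in Step~2. Thus $G^2$ is a fixed linear combination of terms of two kinds:
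\begin{itemize}
\item products $\theta\zeta$, where $\theta$ is as in Step~2 and $\zeta$ is a constant, a moment of $f$ or $g$, or another such $\theta$;
\item products $\Delta_i\Delta_j$.
\end{itemize}
Define $\hat S$ by substituting the estimates, after clipping each $\hat\theta$ to a fixed bounded interval that contains all possible values of $\theta$. For the first kind,
\[
|\hat\theta\hat\zeta-\theta\zeta|\lesssim|\hat\theta-\theta|+D^2|\hat\zeta-\zeta|,
\]
which has mean $O(\delta(D+\delta))$ by \eqref{eq:theta} and $D\lesssim1$. For the second kind, the Cauchy--Schwarz inequality gives mean error $O(D\delta+\delta^2)$. This proves \eqref{eq:goal}.
\end{proof}

The upper bounds for partial GW use two results of \cite{gng}. Define the resilience
\[
\rho(\mu,\eps)=\sup\{\GW(\mu',\mu):\mu'\text{ a probability measure},\ \mu'\le\mu/(1-\eps)\}.
\]
Their Lemma~1 is a deterministic inequality. Taking the clean empirical measures as the populations, it states that for $\eps<1/3$,
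\begin{equation}\label{eq:res}
\big|\PGW(\tilde\mu_n,\tilde\nu_n)-\GW(\hat\mu_n,\hat\nu_n)\big|\le\rho(\hat\mu_n,3\eps)+\rho(\hat\nu_n,3\eps)+3\eps\,\GW(\hat\mu_n,\hat\nu_n).
\end{equation}
Their Lemma~2 states that $\rho(\mu,\eps)\lesssim\sigma^2\eps^{\frac12-\frac2k}$ for $\mu\in\cG_k(\sigma)$, $k\ge4$, and $\eps\le0.99$.

\begin{proof}[Proof of Theorem~\ref{thm:pgw}]
On a bounded set, $\GW\lesssim\mathsf W_2\lesssim\|\cdot\|_{\mathsf{TV}}^{1/2}$. The right side of \eqref{eq:res} is therefore $O(\sqrt\eps)$. Apply the multiscale transport bound \cite[Proposition~1]{wb} to the images under $T_f$ of the partitions $\cQ_j$. For every $k\ge1$, it gives
\[
\E\,\mathsf W_2(\hat\mu_n,\mu_f)^2\lesssim r^{2k}+\sum_{j=1}^kr^{2j}\sum_{Q\in\cQ_j}\E\big|(\hat\mu_n-\mu_f)(T_fQ)\big|\lesssim r^{2k}+\sum_{j=1}^kr^{2j}\sqrt{r^{-js}/n}.
\]
Choosing $r^k\asymp n^{-1/s}$ and using $s>4$ bounds this by $O(n^{-2/s})$. The triangle inequality for $\GW$ then proves the upper bound.

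For the lower bound, take $\mu=\nu=\mu_0$, and let $h$ be the largest size with $h^{-s}\ge100n$. Consider the following three events.
\begin{enumerate}
\item Both clean empirical measures give each block mass at least $7w/8$.
\item $\hat\mu_n(\{a_1\})\ge\hat\nu_n(\{a_1\})$.
\item The cells of size $h$ hit by the second sample have $\hat\mu_n$-mass at most $w/8$.
\end{enumerate}
Their probabilities are $1-o(1)$, at least $1/2$ by symmetry, and at least $0.92$ by Markov's inequality. For large $n$, all three hold with probability at least $1/3$. When they do, the adversary moves $m$ points of the first sample from $a_0$ to $a_1$, and $m$ points of the second from $a_1$ to $a_0$.

Let $\pi$ be any partial coupling of the corrupted measures. Its first marginal gives each block mass at least $7w/8-2\eps\ge w/2$, so Lemma~\ref{lem:rigid} applies. It moves mass at least $2m/n-\eps\ge\eps-2/n$ out of $a_1$. It also moves mass at least $6w/8-\eps\ge w/2$ out of its cell of size $h$. Hence
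\[
J(\pi)\gtrsim\max\{\eps-2/n,\ h^2\}\gtrsim\eps+n^{-2/s},
\]
whereas the true distance is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:huber}]
Let $L=\lceil\log n\rceil$. Take the largest size $h$ for which $\kappa:=2nwh^s\le\eps/(10L^4)$. Then $h\asymp(\eps/(nL^4))^{1/s}$, and the number of cells is $N=h^{-s}\le n^3$ for large $n$.

\emph{Moment matching.} Let $p$ be a polynomial of degree at most $L$ with $p(0)=0$. By the Markov brothers' inequality,
\[
\max_{[0,\kappa]}|p|\le2L^2\kappa\max_{[0,1]}|p|.
\]
Since $2L^2\kappa<1$, the maximum on the right is attained in $[\kappa,1]$. Thus $|p(\kappa)|\le2L^2\kappa\max_{[\kappa,1]}|p|$. The Hahn--Banach and Riesz theorems provide a signed measure $\sfm$ on $[\kappa,1]$ such that
\[
\int t^j\dd\sfm(t)=\kappa^j\quad(1\le j\le L),\qquad M:=|\sfm|([\kappa,1])\le2L^2\kappa<1.
\]
Let $P_t^\pm$ be the law of $\pm\mathrm{Poisson}(t)$, and let $S_t=P_t^+-P_t^-$. Expanding $e^{-t}t^k/k!$ gives $S_t=\sum_{j\ge1}t^jV_j$, where the signed measures $V_j$ on $\mathbb Z$ satisfy $\|V_j\|_1\le2^{j+1}/j!$. Consequently, for large $n$,
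\begin{equation}\label{eq:match}
\Big\|S_\kappa-\int S_t\dd\sfm(t)\Big\|_1\le\sum_{j>L}\frac{2^{j+2}}{j!}\le n^{-4}.
\end{equation}

\emph{Two priors.} Independently for each cell of size $h$, draw a uniform sign $\xi$ and a triple $(t,t',\zeta)$ as follows. With probability $1/(1+M^2)$, the cell is \emph{regular} and $(t,t',\zeta)=(\kappa,\kappa,1)$. Otherwise, draw $t,t'$ independently from $|\sfm|/M$, and set
\[
\zeta=-\frac{\mathrm d\sfm}{\mathrm d|\sfm|}(t)\,\frac{\mathrm d\sfm}{\mathrm d|\sfm|}(t')\in\{-1,1\}.
\]
Under hypothesis $\mathsf H_\pm$, let $f=\frac\eta4h\xi$ and $g=\pm\frac\eta4h\zeta\xi$ on the cell.

We observe two Poisson processes, independent given the parameters. Their intensities are $2n\mu_f$ and $2n\mu_g$, except that the mass over each cell is rescaled from $\kappa$ to $t$ and $t'$, respectively. The anchor counts and the positions within cells carry no information about the hypothesis. What remains is a pair of signed counts for each cell. The laws of this pair under $\mathsf H_+$ and $\mathsf H_-$ differ by
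\[
\tfrac12\E[\zeta\,S_t\otimes S_{t'}]=\frac1{2(1+M^2)}\Big[S_\kappa^{\otimes2}-\Big(\int S_t\dd\sfm(t)\Big)^{\otimes2}\Big].
\]
By \eqref{eq:match} and independence across cells, the two hypotheses give data laws at TV distance $O(Nn^{-4})=o(1)$.

\emph{Reduction to estimation.} The number $I$ of irregular cells satisfies
\[
\E I\le NM^2\le8wnL^4\kappa\le\eps n/10.
\]
So $I\le\eps n$ with probability at least $0.9$. On this event, each intensity has extra mass at most $\eps n$. After normalization it is therefore a Huber $\eps$-contamination of $\mu_f$ or $\mu_g$, with absolutely continuous noise. Also $I/N=O(L^{-4})$ on this event. By Proposition~\ref{prop:closed}, the distance $\GW(\mu_f,\mu_g)$ is then $o(h)$ under $\mathsf H_+$ and at least a constant times $h$ under $\mathsf H_-$.

With probability $1-o(1)$, both processes have at least $n$ points. Choosing $n$ of them at random gives i.i.d.\ samples from the normalized intensities. Thresholding an estimator of risk $R$ now yields a test whose two error probabilities sum to at most $0.2+o(1)+O(R/h)$. This sum must be at least $1-o(1)$, so $R\gtrsim h$.
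\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
The upper bound $\varphi_n(\eps)$ is inherited from $\cL$. For the bound $\beps^{\,\gamma}$, we may assume $k:=8m+1\le n$, since otherwise $\beps\gtrsim1$. Split each sample into $k$ blocks of size $\lfloor n/k\rfloor$, apply a clean estimator to corresponding pairs of blocks, and take the median. At least $4m+1$ block estimates have error no smaller than that of the median, and at least $2m+1\ge k/4$ of these are uncorrupted. The error of the median is therefore at most four times the average error of the block estimates computed from the clean data. This gives risk $O((k/n)^\gamma)=O(\beps^{\,\gamma})$.

\emph{The family.} For $j\ge1$, let $C_j\subset Q_0$ be the cell of size $r^{j+1}$ whose first $j$ digits are zero and whose next digit is $(1,\dots,1)$. These cells are disjoint. By compactness, $\cF^\circ$ has a finite $r^{js\gamma}$-net in $L^2(\lambda)$ that contains $0$. Label its points with distinct numbers in $[0,\eta r^j/2]$. Let $\cL_\gamma$ consist of all $\mu_f$ with
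\[
f=f^\circ+\sum_{j\ge1}l_j\mathbf 1_{C_j},\qquad f^\circ\in\cF^\circ,
\]
where $l_j$ is the label of any point of the $j$th net within distance $r^{js\gamma}$ of $f^\circ$. Both summands are $\eta/2$-Lipschitz and bounded by $\eta/2$, so $f\in\cF$.

\emph{Clean data.} Let $k\ge0$ be the largest integer such that the first sample hits all of $C_1,\dots,C_k$. The sample reveals $l_1,\dots,l_k$. Because $\gamma\le1/2$, these determine $f$ up to an $L^2$ error of order $r^{ks\gamma}+r^{k(1+s/2)}\lesssim r^{ks\gamma}$. The mean of this bound is at most a constant times
\[
\sum_{j\ge0}r^{js\gamma}\exp\big(-nw\,r^{(j+2)s}\big)\lesssim n^{-\gamma}.
\]
Treating $g$ in the same way and substituting the reconstructions into $\GW$ gives $R_n(\cL_\gamma,0)\lesssim n^{-\gamma}$.

\emph{Lower bound.} Let $j_0\ge0$ be the least integer with $\lambda(\bigcup_{j>j_0}C_j)\le\beps/16$. By minimality, there is a constant $c>0$ such that $r^{js\gamma}\ge c\beps^{\,\gamma}$ for $1\le j\le j_0$.

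Repeat the two finite-sample constructions in the proof of Theorem~\ref{thm:main}, whose functions all lie in $\cF^\circ$. Scale these functions down, if necessary, to have norm at most $c\beps^{\,\gamma}$. Extend each to a member of $\cL_\gamma$ by a fixed rule that uses the label of $0$ for all $j\le j_0$. In addition to the points marked before, mark all points of either sample that lie over $\bigcup_{j>j_0}C_j$. The expected number of marked points is now at most $(m+1)/2$, so they can still all be erased with probability at least $1/2$.

After erasure, the two alternatives again give the same data. The first has distance zero. In the second, the labels cannot decrease the $L^2$ distance, since they are supported on $Q_0$. We obtain the lower bounds $\min\{\beps^{\,\gamma},\beps^{\frac12+\frac1s}\}$ and $\min\{\beps^{\,\gamma},h_*\}$, up to constants. Together they prove the claim.
\end{proof}

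\begin{proof}[Proof of Corollary~\ref{cor:power}]
Since $s>4$, we have $\gamma\in[2/s,1/2]$ and $\eps\ge1/n$. Also $R_\infty(\cL_\gamma,\eps)\lesssim\sqrt\eps=n^{-\gamma}\asymp R_n(\cL_\gamma,0)$. On the other hand, $\beps^{\,\gamma}\asymp n^{-2/s}\le\varphi_n(\eps)$. Theorem~\ref{thm:sub} therefore gives $R_n(\cL_\gamma,\eps)\asymp n^{-2/s}=(n^{-\gamma})^{2/\sqrt s}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:asym}]
Let $\hat\sigma_1=\hat\mu_n(\|\cdot\|^{k_1})^{1/k_1}$, and define $\hat\sigma_2$ from $\hat\nu_n$ in the same way. Then $\hat\mu_n\in\cG_{k_1}(\hat\sigma_1)$, $\hat\nu_n\in\cG_{k_2}(\hat\sigma_2)$, and $\GW(\hat\mu_n,\hat\nu_n)\lesssim\hat\sigma_1^2+\hat\sigma_2^2$. By the resilience bound quoted above, the right side of \eqref{eq:res} is at most a constant times $\sum_i\hat\sigma_i^2\eps^{\frac12-\frac2{k_i}}$. Jensen's inequality gives $\E\hat\sigma_i^2\le\sigma_i^2$. Adding the clean plug-in error completes the proof.
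\end{proof}

\section{Concluding Remarks}

We determined the robust minimax risk of GW estimation on a family of Lipschitz graphs and found a term that is invisible both in the population limit and with clean samples. The additive lower bound of \cite{gng} therefore cannot be matched for general families. On our family, the gain over partial GW that is available with clean data is largely lost under a vanishing fraction of outliers.

Two questions remain. Our closed form uses the gaps of the Cantor set, and we do not know the rate for Lipschitz graphs over a cube or for smooth densities. We also do not know whether the logarithmic loss in Theorem~\ref{thm:huber} reflects a real difference between Huber and adaptive contamination.

\begin{thebibliography}{99}\small

\bibitem{memoli} F.~M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.}, 2011.

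\bibitem{gng} X.~Gong, S.~Nietert, and Z.~Goldfeld. Robust alignment via partial Gromov-Wasserstein distances. arXiv:2506.21507, 2025.

\bibitem{chapel} L.~Chapel, M.~Z. Alaya, and G.~Gasso. Partial optimal transport with applications on positive-unlabeled learning. In \emph{NeurIPS}, 2020.

\bibitem{ncg} S.~Nietert, R.~Cummings, and Z.~Goldfeld. Robust estimation under the Wasserstein distance. arXiv:2302.01237, 2023.

\bibitem{cgr} M.~Chen, C.~Gao, and Z.~Ren. A general decision theory for Huber's $\epsilon$-contamination model. \emph{Electron. J. Stat.}, 2016.

\bibitem{zgms} Z.~Zhang, Z.~Goldfeld, Y.~Mroueh, and B.~K. Sriperumbudur. Gromov--Wasserstein distances: entropic regularization, duality and sample complexity. \emph{Ann. Statist.}, 2024.

\bibitem{kw25} K.~Kato and B.~Wang. Convergence of empirical Gromov-Wasserstein distance. arXiv:2508.03985, 2025.

\bibitem{kw26} K.~Kato and B.~Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.

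\bibitem{narayanan} S.~Narayanan. Private high-dimensional hypothesis testing. In \emph{COLT}, 2022.

\bibitem{chlln} C.~L. Canonne, S.~B. Hopkins, J.~Li, A.~Liu, and S.~Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273, 2023.

\bibitem{dk} I.~Diakonikolas and D.~M. Kane. The sample complexity of robust covariance testing. In \emph{COLT}, 2021.

\bibitem{cjkl} C.~L. Canonne, A.~Jain, G.~Kamath, and J.~Li. The price of tolerance in distribution testing. In \emph{COLT}, 2022.

\bibitem{batu} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith, and P.~White. Testing closeness of discrete distributions. \emph{J. ACM}, 2013.

\bibitem{sgwh} Y.~Shen, C.~Gao, D.~Witten, and F.~Han. Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.}, 2020.

\bibitem{vv} G.~Valiant and P.~Valiant. The power of linear estimators. In \emph{FOCS}, 2011.

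\bibitem{wy} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inf. Theory}, 2016.

\bibitem{kloeckner} B.~R. Kloeckner. A geometric study of Wasserstein spaces: ultrametrics. \emph{Mathematika}, 2015.

\bibitem{dds} J.~Delon, A.~Desolneux, and A.~Salmona. Gromov--Wasserstein distances between Gaussian distributions. \emph{J. Appl. Probab.}, 2022.

\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{wb} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 2019.

\end{thebibliography}

\end{document}
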